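# Time Division Is the Best Polynomial-Time Approximation to Broadcast Capacity Regions Unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blahut–Arimoto algorithms have been extended to inner and outer bounds for broadcast channels, but their convergence to the optimum is guaranteed only from a suitable initial point. In this work, we determine what any efficient algorithm can guarantee. Time division approximates the capacity region of a $K$-receiver broadcast channel within a factor of $K$. Our main results are as follows. First, for every fixed $K$, no polynomial-time algorithm achieves a smaller constant factor, even for physically degraded channels, unless every problem in NP can be solved in time $2^{n^\delta}$ for every $\delta>0$. Under the same assumption, we find the exact approximation thresholds for the supporting hyperplanes of the superposition coding inner bound, Marton's inner bound, and the UV outer bound. Second, for every fixed $\epsilon>0$, it is NP-hard to estimate the sum capacity of a semi-deterministic channel with alphabets of size at most $N$ within $(\log N)^{1-\epsilon}$ bits. Third, for two receivers, a factor strictly below two can be achieved in subexponential time.

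**Keywords:** Blahut–Arimoto algorithm; broadcast channel; capacity region; hardness of approximation; Marton's inner bound; UV outer bound

## 1. Introduction

Cover [1] introduced the broadcast channel in 1972. Its capacity region has a single-letter formula for several classes, among them the degraded and the semi-deterministic channels [2]. For a general channel with two receivers, the standard tools are the superposition coding inner bound (SCIB) [1], Marton's inner bound (MIB) [3], and the UV outer bound (UVOB) [4], although none of them is always tight [5,6]. Such a formula is usually called computable once its auxiliary alphabets are bounded. This says nothing about the time needed to obtain a number from it.

With one receiver, the Blahut–Arimoto (BA) algorithm [7,8] reaches any fixed accuracy after polynomially many operations. With two receivers, the problem is non-convex even for degraded channels [9]. Yasui and Matsushima [10] designed a BA algorithm for the degraded case, and Dou et al. [11] designed algorithms for SCIB, MIB, and UVOB. The latter scale well in experiments. Their convergence theorems, however, require the initial point and a global maximizer to lie in a connected superlevel set on which the objective is concave. This leaves open whether a better initialization, or a different method, could evaluate these bounds efficiently on every channel.

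One guarantee is available at no cost. We can compute the capacity of each link separately and use time division. With $K$ receivers, this loses at most a factor of $K$. It ignores superposition and binning, so one would expect to do better.

Earlier hardness results do not exclude this. Leditzky et al. [12] proved that the capacity region of a multiple-access channel is NP-hard to compute to inverse-polynomial accuracy. Bruno and Vaccaro [13] proved the same for the information bottleneck, which is the fixed-input problem for a degraded broadcast channel with a noiseless strong receiver. Fawzi and Fermé [14] studied one-shot broadcast coding and obtained a lower bound in a value-query model. To our knowledge, no constant-factor hardness was known for broadcast capacity regions.

In this paper, we show that time division cannot be improved upon in polynomial time, provided that

$$\mathrm{NP}\not\subseteq\mathrm{SUBEXP}:=\bigcap_{\delta>0}\mathrm{DTIME}\big(2^{n^\delta}\big).\tag{H}$$

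This hypothesis is stronger than $\mathrm P\ne\mathrm{NP}$. Its randomized version is familiar from the work of Khot [15]. More precisely, we prescribe any positive rational link capacities and show that, under (H), no efficient algorithm can distinguish a capacity region close to the smallest possible one from a region close to the largest possible one. For two receivers, the exact approximation threshold of $\theta R_1+(1-\theta)R_2$, $0<\theta\le\frac12$, is then $2$ for the capacity region, MIB, and UVOB, and $2-\theta/(1-\theta)$ for SCIB. We complement this with an additive hardness result that assumes only $\mathrm P\neq\mathrm{NP}$, and with a subexponential algorithm. Table 1 compares these results with earlier ones.

**Table 1.** Computation of capacities and related quantities. Here, $N$ is the largest alphabet size.

| Model | Reference | Objective | Accuracy | Status |
|---|---|---|---|---|
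| point-to-point | [7,8] | capacity | any fixed error | polynomial time |
| general broadcast | [11] | SCIB, MIB, UVOB | any fixed error | needs a suitable initial point |
| multiple access | [12] | capacity region | error $N^{-O(1)}$ | NP-hard |
| information bottleneck | [13] | trade-off curve | error $N^{-1-\epsilon}$ | NP-hard |
| degraded, $K$ receivers | this paper | capacity region | factor $K-\epsilon$ | not polynomial, under (H) |
| semi-deterministic | this paper | sum capacity | error $(\log N)^{1-\epsilon}$ | NP-hard |
| general, two receivers | this paper | capacity region | factor $2-\delta/5000$ | time $2^{O(N^\delta\log N)}\cdot$ poly |

The reduction makes the signal for one receiver interfere with the next. The sender can confine this interference to a small set when a given formula is satisfiable, and cannot do so when the formula is far from satisfiable. Three earlier ideas enter the proof. We decode a tensor code from its values on a small subgrid, one direction at a time, as in [16,17]. We amplify soundness with an extractor, following Zuckerman [18]. Finally, our converse compares the entropies at different receivers, in the spirit of [19].

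Our notation is as follows. The letter $p$ denotes a fixed channel, $q$ denotes a distribution to be optimized, and $[t]=\{1,\dots,t\}$. Logarithms are binary unless written $\ln$. A channel is given by its table of rational transition probabilities, and its *size* is the bit length of that table. The number $K$ of receivers is fixed. When $K=2$, we write $Y=Y_1$ and $Z=Y_2$.

Section 2 collects the background. Section 3 gives the reduction and the thresholds. Section 4 treats additive error and subexponential time, and Section 5 concludes. Proofs are in the appendices.

## 2. Mathematical Background

### 2.1. Bounds on the Capacity Region

Let $\mathcal C$ be the private-message capacity region of $p(y_1,\dots,y_K|x)$, and let $C_k=\max_{q(x)}I(X;Y_k)$ be its *link capacities*. Receivers with $C_k=0$ can be discarded. Define the following sets of non-negative rate vectors:

$$\mathcal T=\Big\{\sum_k \frac{R_k}{C_k}\le1\Big\},\qquad \mathcal B=\{R_k\le C_k\ \ \forall k\},\qquad \mathcal P=\Big\{\sum_{j\ge k}R_j\le C_k\ \ \forall k\Big\}.$$

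Time division gives $\mathcal T\subseteq\mathcal C\subseteq\mathcal B\subseteq K\mathcal T$. If the channel is degraded, $X\to Y_1\to\dots\to Y_K$, then also $\mathcal C\subseteq\mathcal P$.

For $K=2$, we use the three bounds in the form given in [11]. Each is a union over the joint distributions of $X$ and the auxiliary variables.

- SCIB: $R_1\le I(X;Y|U)$ and $R_2\le\min\{I(U;Y),I(U;Z)\}$.
- MIB: $R_1\le I(U,W;Y)$, $R_2\le I(V,W;Z)$, and $R_1+R_2\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W)$.
- UVOB: $R_1\le I(U;Y)$, $R_2\le I(V;Z)$, and $R_1+R_2\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}$.

MIB is convex, and $\mathcal T\subseteq\mathrm{MIB}\subseteq\mathcal C\subseteq\mathrm{UVOB}\subseteq\mathcal B$. For degraded channels, SCIB equals $\mathcal C$ [2].

An algorithm approximates a number $F$ *within a factor* $\rho$ if it outputs $\hat F$ with $\hat F\le F\le\rho\hat F$. It approximates $\mathcal C$ within $\rho$ if it outputs the vertices of a polytope $\mathcal R$ with $\mathcal R\subseteq\mathcal C\subseteq\rho\mathcal R$. A problem has *threshold* $\rho^*$ if every constant factor above $\rho^*$ is achievable in polynomial time and no constant factor below $\rho^*$ is.

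The ellipsoid method [20] solves the explicit concave programs in this paper to exponentially small additive error in polynomial time. By Pinsker's inequality, a non-zero link capacity is at least $2^{-\mathrm{poly(size)}}$. Hence, each $C_k$ can be approximated in polynomial time within any constant factor above one.

### 2.2. Tools from Complexity Theory

**Lemma 1** (PCP theorem [21]). *There is a rational $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3CNF formulae from those in which every assignment violates at least an $\eta$ fraction of the clauses.*

We call formulae of the second kind *far*. By repeating clauses and halving $\eta$, we may assume that the number $n$ of clauses is a large power of two. There are at most $3n$ variables.

**Lemma 2** ([22]; see Theorem 1.5 in [23]). *For every $\epsilon>0$, every language in NP has a probabilistically checkable proof whose verifier uses $O(\log n)$ random bits and makes $O(1)$ non-adaptive queries. The alphabet has size $2^{O((\log n)^{1-\epsilon})}$, completeness is perfect, and the soundness error is at most $2^{-(\log n)^{1-\epsilon}}$.*

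The next lemma is the standard sampler form [18] of the extractors in [24]. The proofs for this section are in Appendix A.

**Lemma 3.** *For $m\ge2\lambda$, there are $D=m^{O(1)}$ and a polynomial-time map $E:\{0,1\}^m\times[D]\to\{0,1\}^\lambda$ with the following property. If $\mathcal S\subseteq\{0,1\}^\lambda$ has density at most $1/4$, then fewer than $2^{2\lambda}$ strings $c$ satisfy $E(c,i)\in\mathcal S$ for more than half of the $i\in[D]$.*

### 2.3. Two Entropy Inequalities

The following inequalities are standard. The first is a form of the Csiszár sum identity, and the second is a form of leftover hashing.

**Lemma 4.** *Let $\mu\ge1$, and suppose that $H(Y)-\mu H(Z)\le\beta$ for every input distribution of $p(y,z|x)$. Then, over $L$ channel uses and for every joint distribution of $(M,X^L)$,*
$$H(Y^L|M)-\mu H(Z^L|M)\le L\beta .$$

**Lemma 5.** *Let $(A,S)$ be arbitrary with $A\in\mathbb F_2^m$. Let $G$ be an independent random map into $\mathbb F_2^m$ such that $G(s)-G(s')$ is uniform whenever $s\ne s'$. Then,*
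$$H(A+G(S)\,|\,G)\ge\mathbb E\big[-\log\min\{1,\ P_S(S)+2^{-m}\}\big].$$

## 3. Approximation Thresholds for Capacity Bounds of Broadcast Channels

We first turn a formula into a point-to-point channel, which we call a probe. We then combine probes into broadcast channels and derive the thresholds. The proofs are in Appendix B.

### 3.1. The Probe Channel

The input of a probe consists of a label $c$ and an answer $a$. The question is how many labels can be sent while keeping the output inside a small set.

**Lemma 6.** *Fix an integer $d\ge2$ and a rational $\epsilon_0\in(0,1)$. There is an integer $\gamma\ge2$ with the following property. Given a formula with $n$ clauses and integers $\ell\ge\log n$ and $m\ge\ell^\gamma$, one can construct in time $2^{n^{1/d}m^{O(1)}}$ a channel $\Pi(\cdot|c,a)$, with $c\in\{0,1\}^m$ and $a\in\mathcal A$, such that:*

1. *There is an answer $\perp\in\mathcal A$ for which the output is a function of $c$.*
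2. *If the formula is satisfiable, then there are answers $a^*(c)$ and a single set of at most $n^\gamma$ outputs that supports $\Pi(\cdot|c,a^*(c))$ for every $c$.*
3. *If the formula is far, then for every set $\mathcal L$ of at most $2^\ell$ outputs, at most $2^{\epsilon_0m}$ labels $c$ satisfy $\max_a\Pi(\mathcal L|c,a)>\epsilon_0$.*

The essential point is that the bound $n^\gamma$ in the second property does not depend on $\ell$. The entropy of the output in the satisfiable case is therefore negligible compared with $\ell$ when $\ell\ge(\log n)^2$.

### 3.2. The Broadcast Channels

Put $m_K=(\log n)^2$ and $m_k=m_{k+1}^\gamma$ for $k<K$. Let $\Pi_k$ be the probe with $(\ell,m)=(m_{k+1},m_k)$. The channel input is

$$X=(c_1,a_1,\dots,c_{K-1},a_{K-1},c_K),\qquad c_k\in\mathbb F_2^{m_k}.$$

Given $X$, the channel draws $B_k\sim\Pi_k(\cdot|c_k,a_k)$ independently for $k<K$. Let $S_k=(B_1,\dots,B_{k-1})$, written as a binary vector of fixed length. Let $G_k$ be an independent uniform binary matrix with $m_k$ rows, and put

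$$T_k=c_k+G_kS_k,\qquad h_k(q)=\frac{H(T_k|G_k)}{m_k}\in[0,1].\tag{1}$$

Here, $q$ is the input distribution, and $T_1=c_1$. For a far formula, the normalized entropy cannot drop appreciably from one signal to the next.

**Lemma 7.** *If the formula is far and $n$ is large enough, then $h_k(q)\le h_{k+1}(q)+3\epsilon_0$ for all $q$ and all $k<K$.*

We now use erasures to obtain prescribed link capacities $C_1\ge\dots\ge C_K>0$, with the convention $C_{K+1}=0$. We consider two choices of parameters:

$$\begin{aligned}&\text{channel }p:&&\alpha_k=C_k,&&\mathcal J_k=\{k\};\\ &\text{channel }p':&&\alpha_k=C_k-C_{k+1},&&\mathcal J_k=\{k,\dots,K\}.\end{aligned}$$

In both cases, $\sum_{j\in\mathcal J_k}\alpha_j=C_k$. An independent switch $J\in\{0,1,\dots,K\}$ takes the value $j\ge1$ with probability $\alpha_j/m_j$, which is possible for large $n$. Receiver $k$ observes

$$Y_k=\begin{cases}(J,G_J,T_J),&J\in\mathcal J_k,\\ \text{an erasure},&\text{otherwise.}\end{cases}\tag{2}$$

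The channel $p'$ is physically degraded, because $Y_{k+1}$ is a function of $Y_k$.

**Theorem 1.** *Fix $K\ge2$, rationals $C_1\ge\dots\ge C_K>0$, and $\epsilon,\delta\in(0,1)$. From a formula with $n$ clauses, one can construct in time $2^{O(n^\delta)}$ a broadcast channel $p$ and a physically degraded broadcast channel $p'$, both with link capacities exactly $C_1,\dots,C_K$, such that:*

1. *If the formula is satisfiable, then $\mathcal C(p)\supseteq(1-\epsilon)\mathcal B$ and $\mathcal C(p')\supseteq(1-\epsilon)\mathcal P$.*
2. *If the formula is far, then $\mathcal C(p)$ and $\mathcal C(p')$ are contained in $(1+\epsilon)\mathcal T$.*

*For $K=2$, the statements about $p$ also hold with MIB or UVOB in place of $\mathcal C$.*

### 3.3. Exact Thresholds

Theorem 1 shows that the elementary inclusions of Section 2.1 are the best that an efficient algorithm can use in the worst case.

**Theorem 2.** *Assume (H). Fix $K\ge2$ and positive rational weights $\theta_1\le\dots\le\theta_K$.*

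1. *For general channels, the maximum of $\sum_k\theta_kR_k$ over $\mathcal C$ has threshold $K$. For $K=2$, the maxima over MIB and over UVOB have threshold $2$.*
2. *For physically degraded channels $X\to Y_1\to\dots\to Y_K$, the maximum over $\mathcal C$ has threshold*
$$\rho(\theta)=K-\sum_{k=2}^K\frac{\theta_{k-1}}{\theta_k}.$$
*For general channels with $K=2$, the maximum over SCIB has threshold $2-\theta_1/\theta_2$.*
3. *Approximating the whole region $\mathcal C$ has threshold $K$, both for general and for physically degraded channels.*

In the first statement, the order of the weights is immaterial by symmetry, and equal weights give the sum capacity. For SCIB with $\theta_1\ge\theta_2$, the maximum is simply $\theta_1C_1$ (Theorem 3 in [11]). At the weights $(0.4,0.6)$ used in the experiments of [11], the thresholds for SCIB, MIB, and UVOB are $4/3$, $2$, and $2$.

The same construction applies to channels with state, for which BA algorithms were given in [25].

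**Corollary 1.** *Assume (H). The capacity of a discrete memoryless channel with i.i.d. state known at the encoder, whether causally or non-causally, cannot be approximated within any constant factor in polynomial time.*

## 4. Additive Error and Subexponential Time

In this section, $K=2$. The proofs are in Appendix C.

### 4.1. NP-Hardness of Additive Approximation

If all alphabets have size at most $N$, the sum capacity is at most $\log N$. Time division therefore estimates it within $\frac12\log N$ bits. The exponent of $\log N$ in this guarantee cannot be lowered unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to estimate the sum capacity within $(\log N)^{1-\epsilon}$ bits, even when $Y$ is a function of $X$. The same holds for the sum rates of MIB and UVOB.*

### 4.2. A Subexponential Algorithm

The factor two can be improved in far less than exponential time. As in the BA algorithm, we replace a conditional distribution by a free variable $Q$. We then fix $Q$ once, using a large dictionary of empirical averages. Sampling arguments of this kind are familiar from [26].

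Let $N=|\mathcal X|$ and $\bar p(z)=\frac1N\sum_xp(z|x)$, and discard the outputs with $\bar p(z)=0$. For $\tilde v=(x_1,\dots,x_s)\in\mathcal X^s$ and a joint distribution $q(\tilde v,x)$, define

$$Q(z|\tilde v)=\Big(1-\frac1N\Big)\frac1s\sum_{i=1}^sp(z|x_i)+\frac{\bar p(z)}N,\qquad J_Z(q)=H(Z)+\mathbb E\log Q(Z|\tilde V).$$

Define $J_Y$ in the same way. Then $J_Z\le I(\tilde V;Z)$, and both $J_Z$ and $I(X;Y|\tilde V)$ are concave in $q(\tilde v,x)$.

**Lemma 8.** *Let $N\ge3$ and $s\ge8$. For every $q(v,x)$, there is a $q(\tilde v,x)$ such that $I(X;Y|\tilde V)\ge I(X;Y|V)$ and*
$$J_Z\ge I(V;Z)-\frac{64\ln N}{\ln s}\,I(X;Z|V)-\frac{16\ln N}{N}\,C_2 .$$
*The same holds with the receivers exchanged.*

If a link capacity is zero, then MIB and UVOB coincide with a segment. Otherwise, we use Algorithm 1.

---

**Algorithm 1:** Approximating the capacity region within a factor below two

**Input:** $p(y,z|x)$ and $\delta\in(0,1)$.

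**Initialization:** Put $\epsilon=\delta/10^4$. Duplicate input letters until $s=\lceil N^\delta\rceil\ge8$ and $32\ln N\le N/100$. Compute rationals with $\hat C_k\le C_k\le(1+\epsilon)\hat C_k$, and order the receivers so that $\hat C_1\ge\hat C_2$.

**Optimization:** Estimate within $0.005$ the values of the concave programs
$$F_Z=\max_{q(\tilde v,x)}\min\Big\{\frac{J_Z}{\hat C_2}-1,\ \frac{I(X;Y|\tilde V)}{\hat C_1}-1\Big\},\qquad F_Y=\max_{q(\tilde v,x)}\min\Big\{\frac{J_Y}{\hat C_1}-1,\ \frac{I(X;Z|\tilde V)-\hat C_2}{\hat C_1}\Big\}.$$

**Output:** If both estimates are at least $-0.045$, the rectangle $[0,0.6\hat C_1]\times[0,0.6\hat C_2]$. Otherwise, the triangle with vertices $(0,0)$, $(\hat C_1,0)$, and $(0,\hat C_2)$.

---

**Theorem 4.** *For every fixed rational $\delta\in(0,1)$, Algorithm 1 runs in time $2^{O(N^\delta\log N)}\cdot\mathrm{poly(size)}$. Its output $\mathcal R$ satisfies*
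$$\mathcal R\subseteq\mathrm{MIB}\subseteq\mathcal C\subseteq\mathrm{UVOB}\subseteq(2-\delta/5000)\,\mathcal R .$$

## 5. Discussion and Conclusions

### 5.1. Initial Points and New Bounds

Under (H), no choice of initial points and step sizes allows a polynomial-time BA algorithm to evaluate MIB or UVOB within a constant factor below two on every channel. If (H) is assumed for bounded-error randomized algorithms, the same conclusion covers random restarts.

Changing the bound does not help. Theorem 1 applies to every region that lies between MIB and UVOB on all channels. Moreover, under (H), any inner or outer bound whose sum rate can be evaluated in polynomial time must differ from the sum capacity by a factor arbitrarily close to two on some channels.

### 5.2. Scope of the Results

These are worst-case results for growing alphabets. They do not concern a particular small channel, such as the binary skew-symmetric channel, and they are consistent with the good performance reported in [11]. Theorem 2 also depends on (H). We have not shown that its thresholds hold under $\mathrm P\ne\mathrm{NP}$ alone, since the reduction in Theorem 1 takes more than polynomial time.

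To conclude, a single-letter formula does not make a capacity region efficiently computable. Under (H), even the classical formula for degraded channels cannot be approximated in polynomial time by a better worst-case constant factor than the one obtained by evaluating each link separately.

## Appendix A. Proofs of Results in Section 2

**Proof of Lemma 3.** By Theorem 1.5 in [24], there is an explicit extractor for $m$-bit sources of min-entropy $2\lambda$, with $\lambda$ output bits, error $1/8$, and seed length $O(\log m)$. Let $E$ be this extractor. Suppose that at least $2^{2\lambda}$ strings had the stated property. The uniform source on them would produce an output in $\mathcal S$ with probability above $1/2$. This contradicts the upper bound $1/4+1/8$. $\square$

**Proof of Lemma 4.** Let $U_i=(M,Y^{i-1},Z_{i+1}^L)$. Summing
$$H(Y^i,Z_{i+1}^L|M)-H(Y^{i-1},Z_i^L|M)=H(Y_i|U_i)-H(Z_i|U_i)$$
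over $i$ gives $H(Y^L|M)-H(Z^L|M)$ on the left. Also, $H(Z^L|M)\ge\sum_iH(Z_i|U_i)$. As $\mu\ge1$,
$$H(Y^L|M)-\mu H(Z^L|M)\le\sum_i\big(H(Y_i|U_i)-\mu H(Z_i|U_i)\big).$$
Each term is at most $\beta$, because $U_i\to X_i\to(Y_i,Z_i)$ is a Markov chain. $\square$

**Proof of Lemma 5.** Put $\pi_G(a,s)=\Pr\{A+G(S)=a+G(s)\mid G\}$. The entropy equals $\mathbb E[-\log\pi_G(A,S)]$. For fixed $(a,s)$, each pair $(a',s')$ with $s'\ne s$ collides with $(a,s)$ with probability $2^{-m}$. Thus, $\mathbb E_G\,\pi_G(a,s)\le\min\{1,P_S(s)+2^{-m}\}$. Apply Jensen's inequality to the expectation over $G$. $\square$

## Appendix B. Proofs of Results in Section 3

**Proof of Lemma 6.**

*Step 1: Parameters.* Let $b=\lceil(3n)^{1/d}\rceil$, and let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge64b$. Fix $\mathbb H\subset\mathbb F$ with $|\mathbb H|=b$, and identify the variables with distinct points of $\mathbb H^d$. Below, a *polynomial* is a univariate polynomial over $\mathbb F$ of degree less than $b$.

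Put $\kappa=\eta/(2d\,3^{d-1})$, and choose a constant integer $w$ with $(1-\kappa/2)^w\le\epsilon_0$. Let
$$t=2\ell+\lceil\log(8dw^2)\rceil,\qquad r=\lceil8/\eta\rceil\,(t^d\log|\mathbb F|+3).$$

A *challenge* consists of an array $\tau=(\tau_{j,i})\in\mathbb F^{d\times t}$ and $r$ clauses $e_1,\dots,e_r$. Challenges correspond bijectively to strings of length $\lambda=dt\log|\mathbb F|+r\log n$. Since $\log n\le\ell$, we have $\ell\le\lambda\le\ell^{O(1)}$. We may therefore choose a constant $\gamma$ such that
$$2\lambda+1\le\epsilon_0\ell^\gamma,\qquad (d|\mathbb F|^{d-1})^w\le n^\gamma.\tag{A1}$$

*Step 2: Certificates.* For $j\in[d]$, a *node at level* $j$ is a string $\sigma\in[t]^{j-1}$. The empty string $\varnothing$ is the only node at level one. Fix a challenge and a table $\phi:[t]^d\to\mathbb F$. An *opening* of the variable $v=(v_1,\dots,v_d)$ assigns a polynomial $P_\sigma$ to every node. For each $\sigma$ at level $j$ and each $i\in[t]$, it must satisfy

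$$P_\sigma(\tau_{j,i})=\begin{cases}P_{\sigma i}(v_{j+1}),&j<d,\\ \phi(\sigma i),&j=d.\end{cases}\tag{A2}$$

The *value* of the opening is $P_\varnothing(v_1)$.

A *certificate* for the challenge consists of one table $\phi$ and, for each of the $r$ clauses, a literal of that clause together with an opening of its variable. All openings use the same $\phi$. The value of each opening must be the bit that makes its literal true.

To *sample* a certificate, we uniformly choose one of its $r$ openings, then a level, and then a node at that level. We return the polynomial at that node.

*Step 3: Soundness of a certificate.* We claim the following for a far formula and any set $\mathcal M$ of at most $w2^\ell$ polynomials:

> For at least $3/4$ of the challenges, a sample from any certificate lies outside $\mathcal M$ with probability at least $\kappa$.

Call $\tau$ *separating* if, for every $j$, any two distinct members of $\mathcal M$ agree at $\tau_{j,i}$ for fewer than $t/3$ indices $i$. Two distinct polynomials agree at a uniform point with probability less than $1/64$. By the union bound, a uniform $\tau$ fails to be separating with probability at most
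$$d\,(w2^\ell)^2\,2^t\,64^{-t/3}=dw^22^{2\ell-t}\le1/8.$$

Fix a separating $\tau$. For each table $\phi$ and variable $v$, define polynomials $\hat P_\sigma$ recursively, starting at level $d$. Let $\hat P_\sigma$ be a member of $\mathcal M$ that satisfies at least $2t/3$ of the $t$ equations (A2), with $\hat P_{\sigma i}$ on the right-hand side. If there is none, let $\hat P_\sigma=0$. There is at most one such member, because two of them would agree at $t/3$ or more indices.

Define a Boolean assignment $x_\phi$ by setting $x_\phi(v)=1$ exactly when $\hat P_\varnothing(v_1)=1$. It depends only on $\mathcal M$, $\tau$, and $\phi$.

Now consider any opening $(P_\sigma)$ of $v$ with table $\phi$. Let $u_j$ be the fraction of level-$j$ nodes with $P_\sigma\notin\mathcal M$, and let $f_j$ be the fraction with $P_\sigma\ne\hat P_\sigma$. If $P_\sigma\in\mathcal M$ and $P_{\sigma i}\ne\hat P_{\sigma i}$ for at most $t/3$ indices $i$, then $P_\sigma=\hat P_\sigma$. Markov's inequality therefore gives
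$$f_d\le u_d,\qquad f_j\le u_j+3f_{j+1}\quad(j<d).$$
If the value of the opening is a bit different from $x_\phi(v)$, then $f_1=1$. In that case,
$$\frac1d\sum_ju_j\ge\frac1{d\,3^{d-1}}.\tag{A3}$$

Each $x_\phi$ violates at least an $\eta$ fraction of all clauses. The clauses $e_1,\dots,e_r$ are independent and uniform, and they are independent of $\tau$. By the Chernoff bound, $x_\phi$ violates fewer than $\eta r/2$ of them with probability at most $e^{-\eta r/8}$. There are $|\mathbb F|^{t^d}$ tables, so this happens for some table with probability at most $e^{-3}<1/8$.

Thus, for at least $3/4$ of the challenges, $\tau$ is separating and every $x_\phi$ violates at least $\eta r/2$ of the chosen clauses. In any certificate with table $\phi$, the opening for a clause violated by $x_\phi$ must disagree with $x_\phi$. It therefore satisfies (A3). The claim follows.

*Step 4: The channel.* Let $E$ and $D$ be as in Lemma 3, which applies by (A1). The alphabet $\mathcal A$ consists of $\perp$ and all $D$-tuples of strings in the format of a certificate.

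Suppose that $a$ is a tuple of certificates for the challenges $E(c,1),\dots,E(c,D)$. The channel then performs $w$ independent trials. In each trial, it chooses one of the $D$ certificates uniformly and samples it. The output is the resulting $w$-tuple of polynomials. For every other $a$, including $\perp$, the output is $c$ itself, regarded as a symbol distinct from all such tuples.

Inputs and outputs have bit length $n^{1/d}m^{O(1)}$. Enumeration gives the table of $\Pi$ within the stated time. Property 1 is immediate.

*Step 5: Property 2.* Extend a satisfying assignment to a $d$-variate polynomial $f$ over $\mathbb F$, of degree less than $b$ in each variable. For every challenge, choose a true literal from each clause and set
$$\phi(i_1,\dots,i_d)=f(\tau_{1,i_1},\dots,\tau_{d,i_d}),$$
$$P_{(i_1,\dots,i_{j-1})}(\xi)=f(\tau_{1,i_1},\dots,\tau_{j-1,i_{j-1}},\xi,v_{j+1},\dots,v_d).$$
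These choices satisfy (A2) and give a certificate. Every polynomial used is the restriction of $f$ to an axis-parallel line, and there are $d|\mathbb F|^{d-1}$ such lines. By (A1), at most $n^\gamma$ outputs occur over all labels.

*Step 6: Property 3.* Let $\mathcal M$ be the set of polynomials appearing in the tuples of $\mathcal L$, so that $|\mathcal M|\le w2^\ell$. Let $\mathcal S$ be the set of challenges for which the conclusion of Step 3 fails. Its density is at most $1/4$.

Exclude the labels $c$ for which more than half of the challenges $E(c,i)$ lie in $\mathcal S$. Also exclude the labels that belong to $\mathcal L$ as output symbols. By Lemma 3 and (A1), this excludes at most $2^{2\lambda}+2^\ell\le2^{\epsilon_0m}$ labels.

For any remaining label, an invalid answer gives an output outside $\mathcal L$. With a valid answer, each trial falls outside $\mathcal M$ with probability at least $\kappa/2$. Hence, $\Pi(\mathcal L|c,a)\le(1-\kappa/2)^w\le\epsilon_0$. $\square$

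**Proof of Lemma 7.** Write $\ell=m_{k+1}$ and $m=m_k$. Let $\mathcal H$ be the set of values of $S_{k+1}$ with probability at least $2^{-\ell}$, so that $|\mathcal H|\le2^\ell$. Put $\pi=\Pr\{S_{k+1}\notin\mathcal H\}$. Lemma 5 gives $H(T_{k+1}|G_{k+1})\ge\pi(\ell-1)$, and so
$$h_{k+1}\ge\pi-1/\ell .$$

Recall that $S_{k+1}=(S_k,B_k)$. Let $\mathcal L$ be the projection of $\mathcal H$ onto the coordinate $B_k$. Let $\mathcal E$ be the set of at most $2^{\epsilon_0m}$ exceptional labels that Lemma 6 associates with $\mathcal L$. The event $\{S_{k+1}\in\mathcal H,\ c_k\in\mathcal E\}$ fails with probability at most
$$\pi+\Pr\{B_k\in\mathcal L,\ c_k\notin\mathcal E\}\le\pi+\epsilon_0 .$$
On this event, the pair $(S_k,c_k)$ takes at most $2^{\ell+\epsilon_0m}$ values. The same is true of $T_k$ once $G_k$ is given. Conditioning on the indicator of the event, we obtain
$$H(T_k|G_k)\le1+\ell+\epsilon_0m+(\pi+\epsilon_0)m .$$
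Therefore, $h_k\le h_{k+1}+2\epsilon_0+1/\ell+(1+\ell)/m$. Since $m\ge\ell^2$ and $\ell\ge(\log n)^2$, the last two terms sum to at most $\epsilon_0$ for large $n$. $\square$

**Proof of Theorem 1.** Choose $d>1/\delta$ and a rational $\epsilon_0\le\epsilon/(3K^2)$, and use the channels (2). Every $m_k$ is polylogarithmic in $n$. All inputs, outputs, and internal random choices thus have bit length $n^{1/d}(\log n)^{O(1)}$. The tables can be computed by enumeration in time $2^{O(n^\delta)}$.

*Link capacities.* Let $\Gamma_k$ be the observation $Y_k$ with $T_J$ deleted. It is a function of $Y_k$ and is independent of the input. Define
$$g_k(q):=\frac{H(Y_k)-H(\Gamma_k)}{C_k}=\frac1{C_k}\sum_{j\in\mathcal J_k}\alpha_jh_j(q)\in[0,1].\tag{A4}$$
Since $H(Y_k|X)\ge H(\Gamma_k)$, we have $I(X;Y_k)\le C_k$. For equality, take all $a_j=\perp$ and let the $c_j$ be independent and uniform. Each $T_j$ is then a function of $(X,G_j)$, and it is uniform given $G_j$.

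*Satisfiable formula.* Take independent uniform $c_k$ and put $a_k=a_k^*(c_k)$. Lemma 6 gives $H(S_k)\le K\gamma\log n$. For large $n$,
$$I(c_k;Y_k)\ge\frac{\alpha_k}{m_k}I(c_k;T_k|G_k)\ge\frac{\alpha_k}{m_k}\big(m_k-H(S_k)\big)\ge(1-\epsilon)\alpha_k .$$
Use independent random codebooks for the $c_k$, and let each receiver treat the other codewords as noise. This achieves $(1-\epsilon)(\alpha_1,\dots,\alpha_K)$, which proves the assertion for $p$. For $K=2$, this point lies in MIB, with $U=c_1$, $V=c_2$, and constant $W$.

For $p'$, receiver $k$ can decode all streams $j\ge k$, whose total rate is $(1-\epsilon)C_k$. Given $R\in(1-\epsilon)\mathcal P$, serve the receivers in the order $K,K-1,\dots,1$. Assign to receiver $k$ unused portions of the streams $j\ge k$. The inequalities defining $\mathcal P$ ensure that enough rate remains at each step.

*Far formula.* Lemma 7 gives $h_k\le h_j+3K\epsilon_0$ for all $j>k$. By (A4), it follows that $h_k\le g_{k+1}+3K\epsilon_0$. For $p$, we have $g_k=h_k$. For $p'$, the number $g_k$ is a convex combination of $h_k$ and $g_{k+1}$. In both cases,
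$$g_k(q)\le g_{k+1}(q)+3K\epsilon_0\qquad\text{for all }q.\tag{A5}$$

Consider a sequence of reliable codes of length $L$ with messages $M_1,\dots,M_K$. Write $M_{>k}=(M_{k+1},\dots,M_K)$, and put
$$\Phi_k(A)=\frac{H(Y_k^L|A)-LH(\Gamma_k)}{LC_k}.$$
Fano's inequality and the independence of the messages give
$$R_k/C_k\le\Phi_k(M_{>k})-\Phi_k(M_{>k-1})+o(1).$$
Apply Lemma 4 to (A5), with $\mu=C_k/C_{k+1}\ge1$. This yields
$$\Phi_k(M_{>k})-\Phi_{k+1}(M_{>k})\le3K\epsilon_0 .$$
Moreover, $\Phi_K(M_{>K})\le1$ and $\Phi_1(M_{>0})\ge0$. Summing over $k$, we obtain $\sum_kR_k/C_k\le1+3K^2\epsilon_0\le1+\epsilon$.

Finally, let $K=2$ and consider a point of UVOB. Let $\bar g_k$ be the average over $v$ of $g_k$ evaluated at $q(x|v)$. Since $C_1\ge C_2$,
$$\frac{R_1}{C_1}+\frac{R_2}{C_2}=\frac{R_1+R_2}{C_1}+\Big(\frac1{C_2}-\frac1{C_1}\Big)R_2\le\frac{I(X;Y|V)}{C_1}+\frac{I(V;Z)}{C_2}\le\bar g_1+1-\bar g_2 .$$
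By (A5), this is at most $1+\epsilon$. $\square$

**Proof of Theorem 2.**

*Algorithms.* In the first statement, each maximum lies between $\max_k\theta_kC_k$ and $\sum_k\theta_kC_k$. The ratio of these two numbers is at most $K$.

For the second statement, put $\theta_0=0$. Every $R\in\mathcal P$ satisfies
$$\sum_k\theta_kR_k=\sum_k(\theta_k-\theta_{k-1})\sum_{j\ge k}R_j\le\sum_k\Big(1-\frac{\theta_{k-1}}{\theta_k}\Big)\theta_kC_k\le\rho(\theta)\max_k\theta_kC_k.\tag{A6}$$
For SCIB, replace $C_2$ by $C_0=\max_q\min\{I(X;Y),I(X;Z)\}$. This is the value of a concave program, and it is either zero or at least $2^{-\mathrm{poly(size)}}$. SCIB contains $(C_1,0)$ and $(0,C_0)$, and its points satisfy $R_1+R_2\le C_1$ and $R_2\le C_0$. Thus, (A6) applies.

For the third statement, output $\mathcal T$, using lower approximations to the link capacities.

*Hardness.* Apply Theorem 1 with $C_k=1/\theta_k$. For a far formula, the weighted sum is at most $1+\epsilon$. For a satisfiable formula, it is at least $(1-\epsilon)K$ on $p$. On $p'$, it is at least $(1-\epsilon)\rho(\theta)$, because (A6) holds with equality at $R_k=C_k-C_{k+1}$. For $K=2$, SCIB equals the capacity region of $p'$.

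A polynomial-time algorithm with a factor below the claimed threshold would distinguish the two cases once $\epsilon$ is small enough. It would solve the problem of Lemma 1 in time $2^{O(n^\delta)}$ for every $\delta>0$, contradicting (H).

For the third statement, an approximation of the region gives an approximation of each weighted sum within the same factor. Taking all the ratios $\theta_{k-1}/\theta_k$ small makes $\rho(\theta)$ arbitrarily close to $K$. $\square$

**Proof of Corollary 1.** Use (1) with $K=2$. Let the state be a uniform label $c_1$, the input be $(a_1,c_2)$, and the output be $(G_2,T_2)$.

For a satisfiable formula, the causal strategy $a_1=a_1^*(c_1)$ with uniform $c_2$ achieves the rate $m_2-\gamma\log n=(1-o(1))m_2$.

For a far formula, we use the Gelfand–Pinsker formula [2], which also bounds the causal capacity from above. Let $\bar h_k$ be the average of $h_k$ over the conditional distributions given $U$. Since $m_1\ge m_2$, Lemma 7 gives
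$$I(U;G_2,T_2)-I(U;c_1)\le m_2(1-\bar h_2)-m_1(1-\bar h_1)\le m_2(\bar h_1-\bar h_2)\le3\epsilon_0m_2 .$$
Both $\epsilon_0$ and $1/d$ can be chosen arbitrarily small, so any constant-factor algorithm would contradict (H). $\square$

## Appendix C. Proofs of Results in Section 4

**Proof of Theorem 3.** Apply Lemma 2 with $\epsilon/2$. Let $\Omega$ be the set of random strings, $\Sigma$ the alphabet, and $\nu$ the number of queries. The soundness error is at most $2^{-\beta}$, where $\beta=(\log n)^{1-\epsilon/2}$.

Using dummy positions, we may assume that the queried positions $v_1(\omega),\dots,v_\nu(\omega)$ are distinct for each $\omega$. We may also assume that some view is accepted for each $\omega$, since otherwise the instance is recognizably negative. An *occurrence* of a position $v$ is a pair $(\omega,i)$ with $v_i(\omega)=v$.

Let $m=\lceil\log(\nu|\Omega||\Sigma|)\rceil$. The input is $X=(\omega,a,u)$, where $a\in\Sigma^\nu$ is accepted on $\omega$ and $u\in\mathbb F_{2^m}$. The channel chooses $I$ uniformly from $[\nu]$ and then a uniform occurrence $O$ of $v_I(\omega)$. Regard $B=(O,a_I)$ as an element of $\mathbb F_{2^m}$, and let $G$ be an independent uniform field element. The outputs are
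$$Y=\omega,\qquad Z=\begin{cases}(G,\ u+GB)&\text{with probability }1/2,\\ \text{an erasure}&\text{with probability }1/2.\end{cases}$$
The construction takes polynomial time. Put
$$A=\log|\Omega|+\tfrac12\big(m-\log(\nu|\Omega|)\big).$$

For a positive instance, take $\omega$ and $u$ independent and uniform, and read $a$ from a correct proof. Then $B$ is a function of $O$, so $I(u;Z)\ge\frac12(m-\log(\nu|\Omega|))$. With $U=\omega$ and $V=u$, the sum rate of MIB is at least $A$.

For a negative instance, fix any input distribution $q$. Put $\Delta=\log|\Omega|-H(\omega)$ and $\chi=H(a_I|v_I(\omega))$. Construct a random proof by drawing the symbol at each position $v$ independently from the law $q(\cdot|v)$ of $a_I$ given $v_I(\omega)=v$. Positions of probability zero are filled arbitrarily. Soundness and Jensen's inequality give
$$2^{-\beta}\ge\mathbb E_q\left[\frac{\prod_iq(a_i|v_i(\omega))}{|\Omega|\,q(\omega,a)}\right]\ge2^{-\nu\chi-\log|\Omega|+H(\omega,a)}\ge2^{-\nu\chi-\Delta}.$$
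Hence, $\Delta+\chi\ge\beta/\nu$.

A uniform $\omega$ produces a uniform $O$. By data processing for relative entropy, $H(O)\ge\log(\nu|\Omega|)-\Delta$. Also, $H(a_I|O)=\chi$. Since $B$ takes at most $2^m$ values, Lemma 5 and Jensen's inequality give
$$H(u+GB|G)\ge H(B)-\mathbb E\log\Big(1+\frac{2^{-m}}{P_B(B)}\Big)\ge H(B)-1.$$
Combining these estimates,
$$H(Y)+\tfrac12\big(m-H(u+GB|G)\big)\le A-\tfrac12(\Delta+\chi-1)\le A-\tfrac12(\beta/\nu-1).$$
Apply this to each $q(x|v)$ and average. It shows that $I(X;Y|V)+I(V;Z)$, and hence the sum rate of UVOB, is at most $A-\frac12(\beta/\nu-1)$.

As $N=n^{O(1)}$ and $\nu=O(1)$, the gap between the two cases exceeds $2(\log N)^{1-\epsilon}$ for large $n$. $\square$

**Proof of Lemma 8.** We work in nats. Given $V$, draw $\tilde V=(X_1,\dots,X_s)$ i.i.d. from $q(x|V)$, independently of $X$. Since $\tilde V\to V\to X\to Y$ is a Markov chain, $I(X;Y|\tilde V)\ge I(X;Y|V)$. Writing $P_v$ for the law of $Z$ given $V=v$, we have
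$$J_Z=I(V;Z)-\mathbb E\,D\big(P_V\,\|\,Q(\cdot|\tilde V)\big).\tag{A7}$$

Let $\mathrm{He}(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard inequalities $\mathrm{He}\le D$ and, when $P\le\Lambda Q$, $D\le(2+\ln\Lambda)\mathrm{He}$ (Lemma 5 in [27]).

Fix $v$, and put $P=P_v$ and $\hat P=\frac1s\sum_ip(\cdot|X_i)$. We have $P\le N\bar p\le N^2Q$. By the convexity of $\mathrm{He}$,
$$D(P\|Q)\le4\ln N\,\Big(\mathrm{He}(P,\hat P)+\frac1N\mathrm{He}(P,\bar p)\Big).\tag{A8}$$
Every output distribution is within divergence $C_2$ of the capacity-achieving output distribution. The triangle inequality for $\sqrt{\mathrm{He}}$ then gives $\mathrm{He}(P,\bar p)\le4C_2$.

To bound the other term, fix $z$ with $P(z)>0$, and let $\xi=p(z|X_1)/P(z)$, which has mean one. Write $\xi-1=A+B$, where
$$A=(\xi-1)\mathbf 1\{\xi\le s\},\qquad B=(\xi-1)\mathbf 1\{\xi>s\}.$$
Let a bar denote the average of $s$ independent copies. We have
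$$(\sqrt{\bar\xi}-1)^2\le\min\{|\bar\xi-1|^2,\ |\bar\xi-1|\}\le4(\bar A-\mathbb EA)^2+4|\bar B-\mathbb EB| .$$
The expectation of the right-hand side is at most $4\,\mathbb EA^2/s+8\,\mathbb EB$.

Put $\psi(y)=y\ln y-y+1$. The function $\psi(y)/(y-1)^2$ is decreasing, and $\psi(y)/(y-1)$ is increasing. Also, $\psi(s)\ge\frac12s\ln s$ for $s\ge8$. It follows that $A^2\le2s\psi(\xi)/\ln s$ on $\{\xi\le s\}$, and $B\le2\psi(\xi)/\ln s$ on $\{\xi>s\}$. Thus,
$$\mathbb E(\sqrt{\bar\xi}-1)^2\le16\,\mathbb E\psi(\xi)/\ln s .$$
Multiplying by $P(z)$ and summing over $z$ gives $\mathbb E\,\mathrm{He}(P,\hat P)\le16\,I(X;Z|V=v)/\ln s$. Substitute this into (A8), average over $v$, and use (A7). $\square$

**Proof of Theorem 4.** Duplicating input letters changes none of the regions. Each concave program has $N^{s+1}$ variables, which gives the running time.

*The output is the rectangle.* In this case, $F_Y,F_Z\ge-0.05$. Hence, there are two joint distributions, which we write as $q(\tilde v,x)$ and $q(\tilde u,x)$, with
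$$I(\tilde V;Z)\ge0.95\hat C_2,\qquad I(X;Y|\tilde V)\ge0.95\hat C_1,$$
$$I(\tilde U;Y)\ge0.95\hat C_1,\qquad I(X;Z|\tilde U)\ge\hat C_2-0.05\hat C_1 .$$

We combine them by randomized time division [28]. Put $\beta=\hat C_2/(\hat C_1+\hat C_2)\le\frac12$ and $\mu=\beta\hat C_1=(1-\beta)\hat C_2$. With probability $1-\beta$, use the first distribution, with $W=(0,\tilde V)$, $U=X$, and constant $V$. With probability $\beta$, use the second, with $W=(1,\tilde U)$, $V=X$, and constant $U$.

Then $I(U;V|W)=0$, and both $I(W;Y)$ and $I(W;Z)$ are at least $0.95\mu$. MIB contains the point
$$R_1=I(U;Y|W)\ge0.475\hat C_1,$$
$$R_2=\min\{I(W;Y),I(W;Z)\}+I(V;Z|W)\ge0.9\mu+\beta\hat C_2\ge0.9\hat C_2 .$$
Mixing this point with $(\hat C_1,0)$, with weights $\frac23$ and $\frac13$, shows that $\mathcal R\subseteq\mathrm{MIB}$. Also, $\mathrm{UVOB}\subseteq\mathcal B\subseteq\frac{1+\epsilon}{0.6}\mathcal R\subseteq(2-2\epsilon)\mathcal R$.

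*The output is the triangle.* Here, $\mathcal R\subseteq\mathcal T\subseteq\mathrm{MIB}$. Suppose that $(1-3\epsilon)(\hat C_1,\hat C_2)$ belongs to UVOB. The corresponding auxiliary variables satisfy
$$I(V;Z)\ge(1-3\epsilon)\hat C_2,\qquad I(X;Z|V)\le4\epsilon\hat C_2,\qquad I(X;Y|V)\ge(1-7\epsilon)\hat C_1,$$
$$I(U;Y)\ge(1-3\epsilon)\hat C_1,\qquad I(X;Y|U)\le4\epsilon\hat C_1,\qquad I(X;Z|U)\ge\hat C_2-7\epsilon\hat C_1 .$$
Apply Lemma 8 to each line. Since $\ln N/\ln s\le1/\delta$, the normalized losses in $J_Z$ and $J_Y$ are at most
$$3\epsilon+256\epsilon/\delta+32(\ln N)/N<0.04 .$$
Thus, $F_Y,F_Z\ge-0.04$, and the algorithm would have output the rectangle. This is a contradiction.

UVOB is closed under decreasing the rates. Each of its points therefore has $R_k/\hat C_k<1-3\epsilon$ for some $k$, while the other ratio is at most $1+\epsilon$. Hence, $\mathrm{UVOB}\subseteq(2-2\epsilon)\mathcal R$, and $2\epsilon=\delta/5000$. $\square$
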